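# Lower bounds for interior-point algorithms for $P_*(\kappa)$-LCP based on the search direction $e-v^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Haghighi introduced the search direction $p_v=e-v^2$ for $P_*(\kappa)$ linear complementarity problems. We show how much can be gained by tuning it. Let $H=(1+\kappa)n$, where $n$ is large and $H\le 2^{n/8}$. For every fixed $\beta\in(0,\frac12]$, we construct a problem and a starting point at relative $\infty$-norm distance $\beta$ from the central path, from which $\Omega(H/\log H)$ strictly feasible steps along this direction are needed to halve the duality gap. The barrier parameters and step sizes are arbitrary positive numbers, and no neighborhood is imposed. The bound is optimal up to the logarithm. On the same problem, one classical Newton step halves the gap. From an exactly centered start we obtain the weaker bound $\Omega(H^{1/10}/\log^{1/5}H)$ for a constant reduction of the gap, provided that the step sizes are at most one and the barrier parameter never exceeds its initial value.

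**Keywords:** interior-point methods, $P_*(\kappa)$-linear complementarity problem, algebraic equivalent transformation, lower bound

## 1. Introduction

The linear complementarity problem (LCP) with data $M\in R^{n\times n}$ and $q\in R^n$ asks for $x,s\in R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad (x,s)\ge0. \tag{1}$$

Products, quotients and functions of vectors are taken componentwise, and $e$ is the all-one vector. For $\kappa\ge0$, the matrix $M$ belongs to the class $P_*(\kappa)$ of Kojima et al. [8] if

$$x^TMx+4\kappa\sum_{i=1}^n\big(x_i(Mx)_i\big)_+\ge0\qquad\text{for all }x\in R^n,$$

where $t_+=\max\{t,0\}$. The case $\kappa=0$ is the monotone LCP.

Full-Newton step interior-point methods (IPMs) were analyzed by Roos et al. [14] for linear optimization (LO) and by Wang et al. [17] for $P_*(\kappa)$-LCP. Darvay [3] obtained new directions by applying a function $\psi$ to the centering equations before linearizing them. His choice $\psi(t)=\sqrt t$ was carried over to $P_*(\kappa)$-LCP in [16], and Darvay et al. [4] studied $\psi(t)=t-\sqrt t$.

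Kheirfam and Haghighi [7] proposed the bounded function $\psi(t)=\frac{\sqrt t}{2(1+\sqrt t)}$, which gives $p_v=e-v^2$. They proved the iteration bound $O((4+7\kappa)\sqrt n\log\frac n\epsilon)$ for starting points with $\|e-v^2\|\le\frac1{2(1+2\kappa)}$. In their experiments the direction also worked with a much larger barrier update, and it then behaved almost like Darvay's. Illés et al. [6] and Lee and Yun [10] later treated whole classes of functions $\psi$, with the same order of complexity throughout each class. Recently, Ma et al. [11] showed that Newton steps near the central path reduce the gap by a constant factor in $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ iterations.

Lower bounds have been studied mainly for LO. Powell [13] showed that Karmarkar's algorithm can need on the order of $n$ iterations. The work closest to ours is that of Todd and Ye [15], who proved that long-step primal-dual methods in a wide neighborhood can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap. Deza et al. [5] and Allamigeon et al. [1] constructed central paths with many turns. These results concern either a particular step rule or iterates that stay in a neighborhood of the central path.

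We ask what the direction of [7] can achieve when all such rules are dropped and its parameters are chosen in the best possible way. Put $H=(1+\kappa)n$, and let $n$ be large and $H\le2^{n/8}$. We prove the following.

- Fix $\beta\in(0,\frac12]$ and consider starting points with $\|x^0s^0/\mu^0-e\|_\infty\le\beta$. With the best choice of parameters, the worst-case number of steps needed to halve the gap is $\Omega(H/\log H)$ and $O(H)$ (Theorems 1 and 2).
- From an exactly centered point, a constant reduction of the gap can require $\Omega(H^{1/10}/\log^{1/5}H)$ steps, if the step sizes are at most one and $\mu\le\mu^0$ (Theorem 3).
- On the problems used for these lower bounds, the classical direction is feasible with every fixed barrier update, and a single classical step can halve the gap. With suitable parameters, Darvay's direction also halves the gap in one step (Theorem 4 and Corollary 1).

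Thus the transformation of [7] can cost a factor of order $n/\log n$ on monotone problems, and a factor exponential in $n$ when $\kappa$ is large. We know of no earlier separation between these directions that holds for all choices of the parameters.

The construction has two parts. The first is a three-dimensional LCP containing a plane that classical steps preserve and steps along $e-v^2$ leave. We repeat it many times, in the spirit of the repeated constraints in [5]. The second part makes it expensive to move away from this plane. It is built on Murty's triangular matrix [12], which acts by repeated folding, a device also used by Ben-Tal and Nemirovski [2].

Sect. 2 describes the algorithm and the family of problems. Sect. 3 proves the lower and upper bounds. Sect. 4 treats other directions on the same problems, and Sect. 5 contains concluding remarks.

## 2. The algorithm and a family of problems

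Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

### 2.1. Search directions

A pair $z=(x,s)$ is strictly feasible if $s=Mx+q$ and $(x,s)>0$. Its duality gap is $x^Ts$, and it is the $\mu$-center if $xs=\mu e$. Given a barrier parameter $\mu>0$ and a step size $\alpha>0$, put $v=\sqrt{xs/\mu}$. The step generated by $\psi$ leads to $(x^+,s^+)=(x+\Delta x,s+\Delta s)$, where

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\alpha\mu\,vp_v,\qquad p_v=\frac{\psi(e)-\psi(v^2)}{v\psi'(v^2)}. \tag{2}$$

For a $P_*(\kappa)$-matrix this system has a unique solution [8, Lemma 4.1]. Note that $\alpha$ is included in $\Delta x$ and $\Delta s$, and that full steps have $\alpha=1$.

The classical direction comes from $\psi(t)=t$ and has right-hand side $\alpha(\mu e-xs)$. For $p_v=e-v^2$, the right-hand side is $r(xs)$, where

$$r(w)=A\sqrt w-Bw^{3/2},\qquad A=\alpha\sqrt\mu,\qquad B=\frac{\alpha}{\sqrt\mu}. \tag{3}$$

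We call $g=A+B$ the *weight* of the step. Both $\sqrt w$ and $-w^{3/2}$ are strictly concave, so no choice of $\mu$ and $\alpha$ brings $r/g$ close to an affine function. Our examples exploit this property.

### 2.2. Generic algorithm

We consider the following scheme, in which the parameters may depend in any way on the problem.

> **Generic feasible IPM with $p_v=e-v^2$**
>
> **Input:** a strictly feasible pair $z^0=(x^0,s^0)$.
>
> **For** $k=0,1,2,\dots$
> 1. choose $\mu_k>0$ and $\alpha_k>0$;
> 2. solve (2) at $z^k$ with $p_v=e-v^2$;
> 3. set $z^{k+1}:=z^k+(\Delta x,\Delta s)$.

A *run* is a finite sequence $z^0,\dots,z^N$ generated in this way whose members are all strictly feasible. The algorithm of [7] is the case $\alpha_k=1$, $\mu_k=(1-\theta)^k\mu^0$.

### 2.3. The problems

Let $n\ge24$, $\kappa\ge0$ and $H=(1+\kappa)n$. Choose an integer $L$ and a real number $R$ with

$$1\le L\le n/6,\qquad R\ge16\sqrt L. \tag{4}$$

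Put $m=\lfloor(n-2L)/3\rfloor$, so that $m\ge n/6$. The problem $\mathcal P(L,R)$ is defined by the following equations $s=Mx+q$.

*Blocks.* There are $m$ copies of the system

$$s_1=\tfrac12x_1+1,\qquad s_2=x_2+2,\qquad s_3=2x_2+x_3+2. \tag{5}$$

For each copy let $y=x_2+x_3-x_1$. Let $\bar y$ be the average of these $m$ numbers, and put $Y=\frac13\sqrt H\,\bar y$.

*Chains.* Let $\ell_j=2^{1-j}R$. For each of the two signs there is a separate group of $L$ pairs $(\hat x_j,\hat s_j)$, with

$$\hat s_j=\hat x_j+2\sum_{i<j}\hat x_i\pm Y+R+\ell_j,\qquad j=1,\dots,L. \tag{6}$$

The remaining coordinates, of which there are at most two, are independent copies of the first equation in (5). The matrix $M$ is lower triangular with positive diagonal.

**Lemma 1.** *The matrix of $\mathcal P(L,R)$ is a $P_*(\kappa)$-matrix.*

*Proof.* A block contributes $\frac12x_1^2+(x_2+x_3)^2$ to $x^TMx$, and this is at least $y^2/3$ by the Cauchy–Schwarz inequality. Hence the total contribution $T$ of the blocks satisfies

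$$T\ge\frac{m\bar y^2}3\ge\frac{Y^2}{2(1+\kappa)}.$$

A chain contributes $X^2\pm XY\ge-Y^2/4$, where $X=\sum_j\hat x_j$. The remaining coordinates contribute nonnegative terms. Therefore $x^TMx\ge T-Y^2/2\ge-\kappa T$. Since $T\le\sum_i(x_i(Mx)_i)_+$, the lemma follows. □

In a block we use the coordinates $a=x_1+1$, $b=x_2+1$ and $y$. The products $w_i=x_is_i$ are

$$w_1=\frac{a^2-1}2,\qquad w_2=b^2-1,\qquad w_3=(a+y)^2-b^2,$$

and so

$$w_2+w_3-2w_1=y(2a+y). \tag{7}$$

For $\beta\in[0,\frac12]$ we define a starting point $z_\beta$. In each block take $a=7$, $b=\sqrt{25-24\beta}$ and $y=0$. This gives

$$(w_1,w_2,w_3)=24\,(1,\ 1-\beta,\ 1+\beta).$$

Every other coordinate is chosen positive with product $24$. In (6) this is done successively for $j=1,\dots,L$. With $\mu^0=24$ we then have

$$(x^0)^Ts^0=n\mu^0,\qquad \Big\|\frac{x^0s^0}{\mu^0}-e\Big\|_\infty=\beta.$$

In particular, $\beta=0$ gives the $\mu^0$-center.

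The equations of a block involve no other variables. Hence, starting from $z_\beta$, all blocks remain equal, $\bar y=y$, and the extra coordinates remain equal to $(x_1,s_1)$. If $r_1,r_2,r_3$ are the right-hand sides of (2) in a block, then the step is given by

$$a\Delta a=r_1,\qquad 2b\Delta b=r_2,\qquad 2(a+y)\Delta y+2y\Delta a=r_2+r_3-2r_1. \tag{8}$$

## 3. Analysis of the algorithm

In this section all steps use $p_v=e-v^2$, so that $r_i=r(w_i)$.

### 3.1. The blocks

Put $\rho=w_1-w_2$. Let $\mathcal D$ be the set of strictly feasible points of (5) with

$$a\ge\tfrac54,\qquad |y|\le\tfrac1{100},\qquad w_1,w_2,w_3\le40.$$

On $\mathcal D$, both $w_1$ and $\bar w=(w_2+w_3)/2=((a+y)^2-1)/2$ are at least $\frac14$. The next lemma shows that a step pushes the block off the plane $y=0$ unless $\rho=0$.

**Lemma 2.** *A step of weight $g$ from a point of $\mathcal D$ satisfies*

$$|\Delta a|+|\Delta b|+|\Delta y|\le Cg,\qquad |r_1-r_2|\le Cg|\rho|, \tag{9}$$

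$$\Delta y\le Cg|y|-cg\rho^2, \tag{10}$$

$$\Big|\Delta\rho-\frac{(\Delta a)^2}{4+4w_1}\Big|\le C(g+g^2)|\rho|, \tag{11}$$

*where $\Delta\rho=\rho^+-\rho$.*

*Proof.* Since $w_1\ge\frac14$, formula (3) gives, for $0<w\le40$,

$$|r(w)|\le Cg,\qquad |r(w)-r(w_1)|\le Cg|w-w_1|,\qquad r''(w)\le-cg.$$

The numbers $a$, $b$ and $a+y$ lie between $1$ and $10$, so (9) follows from (8).

By (7), $|\bar w-w_1|\le C|y|$, and therefore $(\bar w-w_2)^2\ge\rho^2-C|y|$. It follows that

$$r_2+r_3-2r_1\le-cg(\bar w-w_2)^2+2|r(\bar w)-r_1|\le-cg\rho^2+Cg|y|.$$

The last equation of (8) now yields (10).

Finally, $w_1^+=w_1+r_1+\frac12(\Delta a)^2$ and $w_2^+=w_2+r_2+(\Delta b)^2$. Hence

$$\Delta\rho=r_1-r_2+\frac{r_1^2}{2+4w_1}-\frac{r_2^2}{4+4w_2}.$$

Replacing $(r_2,w_2)$ by $(r_1,w_1)$ changes the right-hand side by at most $C(g+g^2)|\rho|$. Since $r_1^2=(1+2w_1)(\Delta a)^2$, the resulting expression equals $(\Delta a)^2/(4+4w_1)$. This proves (11). □

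### 3.2. The chains

Consider a run $z^0,\dots,z^N$. Join consecutive iterates by segments to obtain a strictly feasible path $z(t)$, $0\le t\le N$. A dot denotes the derivative in $t$. Let

$$S=\sum_{k=0}^{N-1}A_k,\qquad A_k=\alpha_k\sqrt{\mu_k}.$$

We first bound the total second-order error that one coordinate can absorb.

**Lemma 3.** *Fix a coordinate $i$, let $\nu(t)=\sqrt{x_i(t)s_i(t)}$, and assume $\nu(0)^2\le24$. Then $\nu\le5+S/2$. If $V$ is any upper bound for $\nu$, then*

$$\int_0^N|\dot\nu|\,dt\le5+S,\qquad \sum_{k=0}^{N-1}\big(-\Delta x_i^k\Delta s_i^k\big)_+\le2V(5+S). \tag{12}$$

*If $\mu_k\le24$ and $\alpha_k\le1$ for all $k$, then $\nu^2\le24$ along the whole path.*

*Proof.* On $[k,k+1]$ the function $\nu$ is the geometric mean of two positive affine functions, so it is concave. Writing $\nu_k=\nu(k)$, its initial slope is

$$\frac{r(\nu_k^2)}{2\nu_k}=\frac{\alpha_k(\mu_k-\nu_k^2)}{2\sqrt{\mu_k}}\le\frac{A_k}2.$$

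Thus the total increase of $\nu$ is at most $S/2$. As $\nu>0$, its total decrease is at most $5+S/2$. This gives $\nu\le5+S/2$ and the first inequality in (12). The second follows by summing

$$\big(-\Delta x_i^k\Delta s_i^k\big)_+=\big(\nu_k^2-\nu_{k+1}^2+r(\nu_k^2)\big)_+\le2V(\nu_k-\nu_{k+1})_++A_kV.$$

If $\alpha_k\le1$, the initial slope is at most $(\sqrt{\mu_k}-\nu_k)_+$. Then $\nu\le\max\{\nu_k,\sqrt{\mu_k}\}$ on $[k,k+1]$, which proves the last assertion. □

Now fix one chain. Put $u_j=\hat s_j-\hat x_j$ for $j\le L$, and $u_{L+1}=\hat x_L+\hat s_L-\ell_{L+1}$. By (6),

$$u_1=2R\pm Y,\qquad u_{j+1}=\hat x_j+\hat s_j-\ell_{j+1}\ge|u_j|-\ell_{j+1}. \tag{13}$$

If $\hat x_j\hat s_j$ were zero, equality would hold, and (13) would fold $[-\ell_j,\ell_j]$ onto $[-\ell_{j+1},\ell_{j+1}]$.

Call an index $j\le L$ *balanced* at time $t$ if $2|u_j|\le\hat x_j+\hat s_j$, that is, if $\frac13\le\hat x_j/\hat s_j\le3$. Define

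$$f_1(t)=\max\{2|\dot u_j(t)|:\ j\text{ is balanced at time }t\},$$

with $f_1(t)=0$ if no index is balanced. Let $f_2(t)=|\dot u_{L+1}(t)|$ if $|u_{L+1}(t)|\le\ell_{L+1}$, and $f_2(t)=0$ otherwise. For a time interval $I$, put

$$J(I)=\int_I(f_1+f_2)\,dt.$$

The following lemma says that a long motion of $u_j$ is either spent at balanced indices or passed on to the end of the chain.

**Lemma 4.** *Let $1\le j\le L+1$ and $-\ell_j\le\xi\le\zeta\le\ell_j$. If $u_j$ takes both values $\xi$ and $\zeta$ on $I$, then $J(I)\ge\zeta-\xi-\ell_j$.*

*Proof.* We use downward induction on $j$. For $j=L+1$, the integral of $f_2$ is already at least $\zeta-\xi$.

Let $j\le L$. We may assume $\zeta-\xi>\ell_j$, so that $\xi<0<\zeta$. Shrink $I$ until these two values are taken at its endpoints, and split it at a zero $t_0$ of $u_j$. Consider either part $I'$. Let $t_1$ be its other endpoint, and put $h=|u_j(t_1)|\le\ell_j$. Since $\ell_j=2\ell_{j+1}$, it suffices to prove

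$$J(I')\ge h-\ell_{j+1}. \tag{14}$$

Let $t_2\in I'$ be the point farthest from $t_0$ such that $j$ is balanced at all times between $t_0$ and $t_2$. The integral of $f_1$ between these two times is at least $h'=2|u_j(t_2)|$. If $h'\ge h$, then (14) holds.

Otherwise $t_2\ne t_1$, and by continuity $\hat x_j+\hat s_j=h'$ at time $t_2$. By (13),

$$u_{j+1}(t_2)=h'-\ell_{j+1},\qquad u_{j+1}(t_1)\ge h-\ell_{j+1}.$$

So between $t_2$ and $t_1$ the function $u_{j+1}$ takes the values $h'-\ell_{j+1}$ and $h-\ell_{j+1}$, both of which lie in $[-\ell_{j+1},\ell_{j+1}]$. By the induction hypothesis, this part of $I'$ contributes at least $h-h'-\ell_{j+1}$. Adding $h'$ gives (14). □

Combining the last two lemmas, we obtain the cost of moving away from the plane $y=0$.

**Lemma 5.** *Consider a run of $N\le2^{L-2}$ steps on $\mathcal P(L,R)$ from $z_\beta$. Suppose that $\hat x_j\hat s_j\le V^2$ along the path for all $j$ in both chains. If $|y|\ge9R/\sqrt H$ at some iterate, then*

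$$R\le14L(5+S)+20\sqrt{NLV(5+S)}. \tag{15}$$

*Proof.* We have $Y=0$ at the start and $|Y|\ge3R$ at some iterate. By (13), in one of the chains $u_1$ takes both values $R$ and $-R$. For this chain, Lemma 4 gives $J([0,N])\ge R$.

The function $u_{L+1}$ is affine during each step. Hence

$$\int_0^Nf_2\,dt\le2\ell_{L+1}N\le R/2,$$

and so $\int_0^Nf_1\,dt\ge R/2$.

Let $\nu_j=\sqrt{\hat x_j\hat s_j}$, and suppose that $j$ is balanced at a time $t\in(k,k+1)$. At that time put

$$\varphi=\sqrt{\hat s_j/\hat x_j}\;\Delta\hat x_j^k,\qquad \chi=\sqrt{\hat x_j/\hat s_j}\;\Delta\hat s_j^k.$$

Then $\varphi+\chi=2\dot\nu_j$ and $\varphi\chi=\Delta\hat x_j^k\Delta\hat s_j^k$. Since $j$ is balanced,

$$|\dot u_j|\le\sqrt3\,(|\varphi|+|\chi|)\le\sqrt3\Big(|\varphi+\chi|+2\sqrt{(-\varphi\chi)_+}\Big).$$

As $4\sqrt3<7$, we obtain

$$f_1(t)\le7\sum_{j=1}^L|\dot\nu_j(t)|+7\Big(\sum_{j=1}^L\big(-\Delta\hat x_j^k\Delta\hat s_j^k\big)_+\Big)^{1/2}.$$

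Integrating, and using (12) and the Cauchy–Schwarz inequality in $k$, we get

$$\frac R2\le7L(5+S)+7\sqrt{2NLV(5+S)}.$$

This implies (15). □

### 3.3. Iteration bounds

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\beta\in(0,\frac12]$, let $n$ be sufficiently large in terms of $\beta$, and let $\kappa\ge0$ satisfy $H=(1+\kappa)n\le2^{n/8}$. Then there are $L$ and $R$ satisfying (4) such that every run on $\mathcal P(L,R)$ from $z_\beta$, with arbitrary $\mu_k>0$ and $\alpha_k>0$, needs at least*

$$c\,\beta^4\,\frac{(1+\kappa)n}{\log\big((1+\kappa)n\big)}$$

*steps to halve the duality gap.*

*Proof.* We first study the blocks, whose behavior does not depend on $L$ or $R$. Let $g_*\in(0,1]$ be a sufficiently small absolute constant, and consider a run with $\sum_kg_k\le g_*$.

By (9) and induction, the block stays in $\mathcal D$ and each $w_i$ stays within $1$ of its initial value. The gap is therefore at least $23(n-2L)>12n$, so it has not been halved.

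By (11), $\rho_{k+1}\ge(1-Cg_k)\rho_k$ as long as $\rho_k\ge0$. Since $\rho_0=24\beta$ and $\prod_k(1-Cg_k)\ge1-Cg_*\ge\frac12$, we have $\rho_k\ge12\beta$ throughout. By (10) and induction, $y_k\le0$ and

$$y_{k+1}\le(1-Cg_k)y_k-c\beta^2g_k.$$

Consequently there is an absolute constant $c_1>0$ such that

$$\sum_kg_k=g_*\quad\Longrightarrow\quad y\le-c_1\beta^2\ \text{ at the last iterate.} \tag{16}$$

Choose $L=\lceil\log_2H\rceil$ and $R=c_1\beta^2\sqrt H/9$. Then $L\le n/8+1\le n/6$. Also $R\ge168L$ for large $n$, because $H\ge n$. In particular, (4) holds.

Take a run that halves the gap. Its total weight exceeds $g_*$. Stop it when the total weight reaches $g_*$, reducing the last step size if necessary. By convexity the result is again a run. Let $N$ be its number of steps.

If $N>2^{L-2}$, then $N>H/4$ and we are done. Otherwise Lemma 5 applies, by (16). Here $S\le g_*\le1$, and we may take $V=6$ by Lemma 3. Thus

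$$R\le84L+120\sqrt{NL}.$$

Since $R\ge168L$, this gives $N\ge R^2/(240^2L)\ge c\beta^4H/\log H$. □

The next theorem shows that at most the logarithm can be removed from this bound. Its proof adapts the usual argument for wide neighborhoods [9].

**Theorem 2.** *Consider any $P_*(\kappa)$-LCP and a strictly feasible pair with $\|x^0s^0/\mu^0-e\|_\infty\le\frac12$ for some $\mu^0>0$. Then some run of $\lceil3840(1+4\kappa)n\rceil$ steps halves the duality gap.*

*Proof.* Use $\mu=\mu^0/8$ and $\alpha=1/(128(1+4\kappa)n)$ in every step. Initially $4e\le v^2\le12e$.

Put $d_x=v\Delta x/(\alpha x)$ and $d_s=v\Delta s/(\alpha s)$. Then $d_x+d_s=p_v$, so $d_xd_s\le p_v^2/4$. The vector $d_xd_s$ is a positive multiple of $\Delta x\Delta s$. By the $P_*(\kappa)$ property, its negative entries therefore sum to at least $-(1+4\kappa)\|p_v\|^2/4$. Hence, whenever $\frac12e\le v^2\le12e$,

$$\|\alpha^2d_xd_s\|_\infty\le\frac{121}4\alpha^2(1+4\kappa)n\le\frac\alpha4.$$

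Moreover,

$$x^+s^+/\mu=F(v^2)+\alpha^2d_xd_s,\qquad F(t)=t+\alpha\sqrt t\,(1-t).$$

The function $F$ is increasing on $[\frac12,12]$. It satisfies $F(\frac12)\ge\frac12+\frac\alpha3$, and $F(T)\le T-\alpha$ for $2\le T\le12$. For such $T$ we conclude that

$$\tfrac12e\le v^2\le Te\quad\Longrightarrow\quad\tfrac12e\le x^+s^+/\mu\le\big(T-\tfrac\alpha3\big)e.$$

The new pair is strictly feasible, since $x^+s^+>0$ and $xs^++sx^+=\mu(v^2+F(v^2))>0$. After $\lceil30/\alpha\rceil$ steps we have $v^2\le2e$. The gap is then at most $2n\mu$, whereas the initial gap is at least $4n\mu$. □

The starting point in Theorem 1 lies outside the narrow neighborhood used in [7]. We now show that a polynomial lower bound remains at the exact center. Part (b) concerns the algorithm of [7] itself.

**Theorem 3.** *Let $n$ be sufficiently large, let $\kappa\ge0$, and start from the $\mu^0$-center, where $\mu^0=24$.*

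*(a) If $H\le2^{n/8}$, there are $L$ and $R$ satisfying (4) such that every run on $\mathcal P(L,R)$ with $\mu_k\le\mu^0$ and $\alpha_k\le1$ needs at least $cH^{1/10}/\log^{1/5}H$ steps to bring the gap below $n\mu^0/144$.*

*(b) On $\mathcal P(4,3600)$, let $\alpha_k=1$ and $\mu_k=(1-\theta)^k\mu^0$ with $0<\theta<1$. If $z^1$, $z^2$ and $z^3$ are strictly feasible, then $\theta\le CH^{-1/8}$.*

*Proof.* Let $1\le N\le2^{L-2}$ and $R=300LN$. Consider a run of at most $N$ steps with $\mu_k\le24$ and $\alpha_k\le1$. By Lemma 3 all products are at most $24$, so $a\le7$ and $b\le5$. We may take $V=5$, and we have $5+S\le10N$. The right-hand side of (15) is then less than $300LN$. Hence, at every iterate,

$$|y|\le\eta:=\frac{2700LN}{\sqrt H}. \tag{17}$$

(a) Take $L=\lceil\log_2H\rceil$ and $N=\lfloor c_2(\sqrt H/L)^{1/5}\rfloor$, and put $\delta=\eta^{1/4}$. Choosing the absolute constant $c_2$ small makes $N\delta$ as small as we wish. For large $n$ we have $1\le N\le2^{L-2}$, and (4) holds.

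We claim that the block stays in $\mathcal D$. This proves (a), since the gap is then at least $(n-2L)/4\ge n/6=n\mu^0/144$.

Suppose that the block lies in $\mathcal D$ at the iterates $0,\dots,K-1$, where $K\le N$. In view of (17) and $w_i\le24$, we need only show $a_K\ge\frac54$. Each of the steps $0,\dots,K-1$ has

$$A\le\sqrt{24},\qquad Bw_1^{3/2}=A\sqrt{w_1}-a\Delta a\le66,$$

so its weight is at most $C$. From (10) and (17) we get

$$g_k\rho_k^2\le C\delta^4,\qquad\text{and hence}\qquad g_k|\rho_k|\le C\delta^2. \tag{18}$$

Then (11) gives

$$\rho_{k+1}-\rho_k\ge\frac{(\Delta a_k)^2}{100}-C\delta^2. \tag{19}$$

Let $p<K$ be the first index with $\rho_{p+1}>\delta$, and put $p=K$ if there is none. Since $\rho_0=0$ and $\rho_p\le\delta$, summing (19) yields $\sum_{k<p}(\Delta a_k)^2\le C\delta$. Therefore

$$a_p\ge7-C\sqrt{N\delta}.$$

This suffices if $p=K$, so assume $p<K$. At step $p$, the condition $b^+>1$ and (8) imply $r_2>-2b(b-1)\ge-40$. By (9) and (18), $r_1\ge-40-C\delta^2$. Thus

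$$a_{p+1}=a_p+\frac{r_1}{a_p}\ge\frac97-C\sqrt{N\delta}.$$

For $p<k<K$, inequality (19) gives $\rho_k\ge\delta-CN\delta^2\ge\delta/2$. By (18) these steps have $g_k\le C\delta^2$, and by (9) they change $a$ by at most $CN\delta^2$ in total. Hence $a_K\ge\frac97-C\sqrt{N\delta}>\frac54$, which proves the claim.

(b) Here (17) applies with $L=4$ and $N=3$. The first step is zero. In the second step all right-hand sides equal $r_0=-24\theta/\sqrt{1-\theta}$, and $b^+>1$ forces $r_0>-40$. By (8), at $z^2$ we have

$$a>\frac97,\qquad y=0,\qquad \rho=\frac{r_0^2}{98}-\frac{r_0^2}{100}\ge\frac{\theta^2}9.$$

So the block lies in $\mathcal D$. The third step has weight $\sqrt{\mu_2}+1/\sqrt{\mu_2}\ge2$, and (10) gives $y\le-c\theta^4$ at $z^3$. By (17), $\theta^4\le C/\sqrt H$. □

## 4. Comparison with other directions

We now show that the problems $\mathcal P(L,R)$ are easy for the classical direction. A full classical step has right-hand side $\mu e-xs$, which also makes sense for $\mu=0$.

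**Theorem 4.** *Let $L$ and $R$ satisfy (4), and let $\beta\in[0,\frac12]$. Starting from $z_\beta$, take full classical steps on $\mathcal P(L,R)$ with arbitrary parameters $\mu_k\in[0,24]$. Then all iterates are strictly feasible, and*

$$(x^{k+1})^Ts^{k+1}\le\tfrac13(x^k)^Ts^k+13n\mu_k. \tag{20}$$

*Proof.* Put $\hat q_j=R+\ell_j$. We show that a step with $\mu\in[0,24]$ preserves the conditions

$$y=0,\qquad 1<b<a\le2b,\qquad 0<\hat q_j\hat x_j\le32\ \text{ in both chains}. \tag{21}$$

These conditions hold at $z_\beta$, and they imply strict feasibility.

By (7), $r_2+r_3-2r_1=0$. Hence (8) gives $\Delta y=0$ and

$$a^+=\frac12\Big(a+\frac1a\Big)+\frac\mu a,\qquad b^+=\frac12\Big(b+\frac1b\Big)+\frac\mu{2b}.$$

Since $t+1/t$ is increasing for $t>1$ and $1<b<a\le2b$, we get $1<b^+<a^+\le2b^+$. The gap of a block equals $3w_1$ before the step and $3w_1^+$ after it, and

$$w_1^+=\mu+\frac{(\mu-w_1)^2}{2+4w_1}\le13\mu+\frac{w_1}4. \tag{22}$$

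The same estimate covers the extra coordinates.

In a chain put $X_j=\sum_{i\le j}\hat x_i$. By (4) and (21), $2X_j\le64L/R\le R/4$. Since $Y$ remains zero, the Newton equation reads

$$(\hat s_j+\hat x_j)\hat x_j^+=\mu+\hat x_j^2-2\hat x_j\Delta X_{j-1}. \tag{23}$$

We prove by induction on $j$ that

$$0<\hat q_j\hat x_j^+\le\mu+\tfrac14\hat q_j\hat x_j. \tag{24}$$

If (24) holds for the smaller indices, then $-X_{j-1}\le\Delta X_{j-1}\le L\mu/R$. The upper estimate gives $2\hat x_j\Delta X_{j-1}\le64L\mu/R^2\le\mu/4$, so the right-hand side of (23) is positive. By the lower estimate, it is at most $\mu+2\hat x_jX_j\le\mu+\hat q_j\hat x_j/4$. As $\hat s_j+\hat x_j\ge\hat q_j$, (24) follows.

In particular $\hat q_j\hat x_j^+\le24+8$, so (21) is preserved. Under (21) we have $\hat q_j\le\hat s_j\le\frac54\hat q_j$, both before and after the step. Thus (24) gives

$$\hat x_j^+\hat s_j^+\le\tfrac54\mu+\tfrac5{16}\hat x_j\hat s_j.$$

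Together with (22), this proves (20). □

**Corollary 1.** *In the setting of Theorem 4 the following statements hold.*

*(a) One full classical step with $\mu=\frac14$ halves the gap.*

*(b) The classical full-Newton step algorithm is strictly feasible for every fixed $\theta\in(0,1)$. For $\theta=\frac12$ it satisfies $(x^k)^Ts^k\le78\cdot2^{-k}(x^0)^Ts^0$.*

*(c) For every $K\ge1$ and all sufficiently small $\mu>0$ (depending on $K$ and the problem), $K$ steps with $\psi(t)=\sqrt t$ and $\alpha=\frac12$ are strictly feasible and divide the gap by at least $2^K$. The same holds for $\psi(t)=t-\sqrt t$ with $\alpha=1$.*

*Proof.* The initial gap is $24n$, so (a) follows from (20). Part (b) follows from Theorem 4 by induction on $k$.

In (c), the right-hand sides of (2) are, respectively,

$$\sqrt{\mu xs}-xs\qquad\text{and}\qquad\frac{\sqrt{\mu xs}-xs}{e-\frac12\sqrt{\mu e/(xs)}}.$$

Both tend to $-xs$ as $\mu\to0$. By continuity, the first $K$ iterates tend to the classical iterates with $\mu_k=0$. By Theorem 4, these are strictly feasible and divide the gap by at least $3^K$. □

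## 5. Conclusions and remarks

For starting points in a fixed $\infty$-norm neighborhood of radius at most $\frac12$, and for $(1+\kappa)n\le2^{n/8}$, the best worst-case bound for halving the gap along $e-v^2$ is $(1+\kappa)n$, up to one logarithmic factor. Already for $\kappa=0$, therefore, the bound of [7] does not extend to such starting points under any rule for the barrier parameter and the step size. Nor does the square-root dependence on $\kappa$ found in [11] extend to this direction from such points. The problems that show this are easy for the classical direction, so the loss is caused by the transformation.

Two gaps remain. We do not know whether the logarithm in Theorem 1 can be removed. We also do not claim that the exponents in Theorem 3 are optimal, and it would be interesting to find the largest separation between the two directions from an exactly centered start.
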